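# A Sharp Tractability Threshold for Fast Variational Block-Sparse Bayesian Learning With Nearly Orthogonal Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast block-sparse Bayesian learning (F-BSBL) algorithm of Möderl et al. rests on a criterion that gives the limit of infinitely many variational updates of one block. We ask whether the joint limit over all blocks can also be obtained efficiently. We assume known noise precision, the hyperprior $\gamma^{c-1}$ with rational $c\ge0$, and nearly orthogonal blocks whose whitened Gram matrices are close to a common $d\times d$ matrix with eigenvalues $0<g_1\le\dots\le g_d$.

The answer is determined by $c$ and $\nu=\frac1d\sum_l(g_l/g_1-1)^2$. If $c=0$ and $\nu<1$, and the blocks are coupled weakly enough, F-BSBL converges to the global maximizer of the marginal likelihood at a linear rate independent of the data and the number of blocks.

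In every other case, however weak the coupling, it is PSPACE-hard to decide whether F-BSBL, run without a stopping rule, eventually prunes a given block. Pruning can take exponentially many sweeps. It is also NP-hard to decide whether any fixed point other than the empty model exists, even when the instance may be perturbed by a constant amount. For $c>0$, these lower bounds already hold for scalar weights and nearly orthonormal dictionaries.

## I. Introduction

Sparse Bayesian learning (SBL) gives each weight of a linear model its own prior precision and estimates these precisions from the data [1]. Weights whose precision diverges are removed. Because the basic iterations approach this outcome slowly, fast implementations move one hyperparameter directly to its limiting value [2], [3]. For blocks of weights [4], the corresponding step involves the roots of a polynomial [5], [6].

Möderl, Leitinger, Bernard Fleury, Pernkopf and Witrisal [7] determine which root the variational updates of one block approach, and when the block is pruned instead. Their F-BSBL algorithm applies this criterion to the blocks in turn. They recommend the hyperprior $\gamma^{c-1}$ with $c>0$, which strengthens pruning and keeps the updates monotone in the variational objective. This choice makes the empty model a fixed point, so they add a heuristic start-up phase to leave it.

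Two improvements suggest themselves. One could seek a criterion for the limit of the outer loop, as [7] did for the inner loop. One could also seek a start-up phase that finds a nonempty fixed point whenever one exists. Both tasks are easy for orthogonal blocks, because the problem then decouples.

Earlier analyses cover a single hyperparameter [2], [3], [7], [8], closed-form estimates for orthogonal dictionaries [9], and rates at which related algorithms approach stationarity [10]. We know of no earlier hardness result for either task. Exponential transients and the simulation of space-bounded computation are known for symmetric threshold and saturated-linear networks [11]–[14]. From that literature we borrow two ideas: a clock can give a direction to a symmetric connection, and separated scales make feedback negligible. Those results do not apply directly, since F-BSBL prescribes both the nonlinearity and the initial state.

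### Contribution

We settle both questions for nearly orthogonal blocks with a nearly common Gram matrix and known noise precision.

- For $c=0$ and $\nu<1$, sufficiently weak coupling implies a unique fixed point and linear convergence to it (Theorem 1).
- For $c>0$ or $\nu\ge1$, the existence of a nonempty fixed point is NP-hard to decide at every positive coupling strength (Theorem 2).
- In the same range, the eventual pruning decision of F-BSBL is PSPACE-hard to predict, and it can be delayed for $2^{\Omega(K)}$ sweeps with $K$ blocks (Theorem 3). This holds with the initialization, update order and start-up phase of [7].

## II. Overview of the F-BSBL Framework

### A. System Model

Let $y=\Phi x+v$, where $x$ consists of $K$ blocks $x_i$ of size $d$ and $v$ is white Gaussian noise. As in [7, Sec. IV], the noise precision $\lambda$ is known. Block $x_i$ has a zero-mean Gaussian prior with precision matrix $\gamma_iD$, and $p(\gamma_i)\propto\gamma_i^{c-1}$ with a fixed rational $c\ge0$. Put $\kappa=c/\rho$, where $\rho=1/2$ in the real model and $\rho=1$ in the complex model.

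By whitening, we may take $\lambda=1$ and $D=I$. The *state* is the vector $t$ of variances $t_i=1/\gamma_i\ge0$. Block $i$ is *pruned* if $t_i=0$. We also write $\theta_i=1/(1+t_i)$.

All our dictionaries have full column rank. Define
$$S=(\Phi^H\Phi)^{-1},\quad z=S\Phi^Hy,\quad T=\operatorname{diag}(t)\otimes I_d,\quad w=(S+T)^{-1}z .$$
The posterior mean is $\hat x=Tw=z-Sw$, and the posterior covariance is $T-T(S+T)^{-1}T$. Maximizing the marginal likelihood amounts to minimizing
$$L(t)=\ln\det(S+T)+z^H(S+T)^{-1}z .$$

### B. The Fast Update

Let $\sim i$ denote all blocks except $i$. The quantities
$$\Sigma_i=S_{ii}-S_{i,\sim i}(S+T)_{\sim i,\sim i}^{-1}S_{\sim i,i},\qquad q_i=z_i-S_{i,\sim i}(S+T)_{\sim i,\sim i}^{-1}z_{\sim i}\tag{1}$$
do not depend on $t_i$. Here the inverse is that of the principal submatrix. For a scalar $s>0$, set
$$H_i(s)=\frac\kappa s+\operatorname{tr}(\Sigma_i+sI)^{-1}-\|(\Sigma_i+sI)^{-1}q_i\|^2 .\tag{2}$$
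Block inversion gives $w_i=(\Sigma_i+t_iI)^{-1}q_i$ and $H_i(t_i)=\partial L/\partial t_i+\kappa/t_i$. One variational update [7, Table I, rows iv and v] replaces $t_i$ by
$$\frac{\langle\|x_i\|^2\rangle}{d+\kappa}=t_i-\frac{t_i^2H_i(t_i)}{d+\kappa}.$$

In this notation, the two rules of [7, Algorithm 1] read as follows.

- *Regular rule* [7, Theorem 1]: move $t_i$ in the direction of $-H_i(t_i)$ to the nearest positive zero of $H_i$. If the direction is downward and no such zero exists, prune the block. At $t_i=0$, the direction is determined by the sign of $H_i$ immediately to the right of $0$.
- *Start-up rule:* set $t_i$ to the largest positive zero of $H_i$, or to $0$ if there is none.

A *sweep* updates blocks $1,\dots,K$ in order. F-BSBL starts from the empty model $t=0$, performs three sweeps with the start-up rule, and then uses the regular rule. We let it run indefinitely and denote the estimate after sweep $n$ by $\hat x^{[n]}$. A *fixed point* is a state that no regular update changes.

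### C. Nearly Orthogonal Blocks

For block vectors and matrices, let $\|x\|_\infty=\max_i\|x_i\|$ and $\|A\|_\infty=\max_i\sum_j\|A_{ij}\|$, where $\|\cdot\|$ is the Euclidean or spectral norm. For a positive definite $d\times d$ matrix $G$, define
$$\mathcal D(G,\varepsilon)=\{\Phi:\ \|\Phi^H\Phi-I_K\otimes G\|_\infty\le\varepsilon,\ K\ge1\}.$$
F-BSBL is equivariant under unitary transformations within blocks and under a common rescaling of the weights. We therefore take $G=\operatorname{diag}(g_1,\dots,g_d)$ with $1=g_1\le\dots\le g_d$, so that
$$\nu=\frac1d\sum_{l=1}^d(g_l-1)^2 .\tag{3}$$
The letter $C$ denotes positive constants that depend only on $G$ and $\kappa$.

## III. Convergence Below the Threshold

We first consider one block and omit its index.

**Lemma 1.** *Let $c=0$ and $\nu<1$. There is a closed ball $\mathcal B$ of positive definite matrices, centered at $G^{-1}$, with the following properties. For every $\Sigma\in\mathcal B$ and every $q$, exactly one $t\ge0$ satisfies $H(t)\ge0$ and $tH(t)=0$. Both rules return this value. At this value $\|w\|\le C$, and the map $(q,\Sigma)\mapsto(w,\theta)$ is globally Lipschitz with constant $C$.*

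*Proof:* See Appendix A.

**Theorem 1.** *Let $c=0$ and $\nu<1$. There are $\varepsilon_0,C>0$, depending only on $G$ and satisfying $C\varepsilon_0\le1/2$, such that the following holds for all $\varepsilon\le\varepsilon_0$, all $\Phi\in\mathcal D(G,\varepsilon)$ and all $y$. F-BSBL has a unique fixed point, and this point maximizes the marginal likelihood. Its weight estimate $\hat x^*$ satisfies, from any initial state,*
$$\|\hat x^{[n]}-\hat x^*\|_\infty\le C(C\varepsilon)^n(1+\|z\|_\infty).$$

*Proof:* Write $S=I_K\otimes G^{-1}+F$. For small $\varepsilon$, we have $\|F\|_\infty\le C\varepsilon$. The diagonal matrix $R=(I_K\otimes G^{-1}+T)^{-1}$ is bounded and Lipschitz as a function of $\theta$. By the Neumann series, the same holds for $(S+T)^{-1}=(I+RF)^{-1}R$ and for the inverses in (1). Hence, for any two states $t$ and $\tilde t$,
$$\|\Sigma_i-G^{-1}\|\le C\varepsilon,\qquad \|\Sigma_i-\tilde\Sigma_i\|\le C\varepsilon\|\theta-\tilde\theta\|_\infty,\qquad \|w\|_\infty\le C\|z\|_\infty .\tag{4}$$
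In particular, Lemma 1 applies to every update.

The function $L$ is coercive and has a global minimizer $t^*$. Its optimality conditions are the conditions of Lemma 1. Thus $t^*$ is a fixed point and $\|w^*\|_\infty\le C$. Define
$$e(t)=\max_i\big(\|w_i-w_i^*\|+|\theta_i-\theta_i^*|\big).$$
From $q_i=(\Sigma_i+t_iI)w_i$ and $(S+T)w=z$ we obtain
$$q_i=z_i+(\Sigma_i-G^{-1})w_i-(Fw)_i .$$
Subtracting the same identity at $t^*$ and using (4) gives
$$\|q_i-q_i^*\|+\|\Sigma_i-\Sigma_i^*\|\le C\varepsilon\,e(t).\tag{5}$$

Let $t$ be a state visited at or after the end of sweep $n\ge1$. Let $t^\circ$ be the state just after the latest update of block $i$, so that $t_i=t_i^\circ$. Lemma 1 and (5) yield $\|w_i^\circ\|\le C$ and
$$\|w_i^\circ-w_i^*\|+|\theta_i-\theta_i^*|\le C\varepsilon\,e(t^\circ).$$
Moreover,
$$w_i-w_i^\circ=(\Sigma_i+t_iI)^{-1}\big[q_i-q_i^\circ-(\Sigma_i-\Sigma_i^\circ)w_i^\circ\big],$$
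which by (5) has norm at most $C\varepsilon\,(e(t)+e(t^\circ))$.

Let $e_n$ be the supremum of $e$ over the states visited from the end of sweep $n$ onward. The last two bounds give $e_n\le C\varepsilon e_{n-1}$, and (4) gives $e_0\le C(1+\|z\|_\infty)$. The rate follows from $\hat x=z-Sw$. Running the regular rule from any other fixed point proves uniqueness. ∎

## IV. Lower Bounds At and Above the Threshold

Throughout this section, $c>0$ or $\nu\ge1$, and $\varepsilon>0$ is fixed. After moving $G$ by at most $\varepsilon/2$ and halving $\varepsilon$, we may assume that each $g_l$ is the square of a rational number and that $\kappa>0$ or $\nu>1$. Our instances are real, so they serve for both values of $\rho$.

### A. Blocks on the Verge of Being Pruned

We couple the blocks only through their first coordinates. For a real symmetric $K\times K$ matrix $E$ with zero diagonal and a vector $\zeta\in\mathbb R^K$, let
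$$S=I_K\otimes G^{-1}+E\otimes e_1e_1^T,\qquad z_i=\zeta_ie_1 .\tag{6}$$
These are realized by $\Phi=S^{-1/2}$ and $y=\Phi z$. Then $\Sigma_i=\operatorname{diag}(\sigma_i,1/g_2,\dots,1/g_d)$ and $q_i=\mu_ie_1$ for scalars $\sigma_i$ and $\mu_i$. Equation (2) becomes
$$(s+\sigma_i)^2H_i(s)=P(s,\sigma_i)-\mu_i^2,$$
where
$$P(s,\sigma)=s+\sigma+(s+\sigma)^2\Big(\frac\kappa s+\sum_{l=2}^d\frac1{s+1/g_l}\Big).$$

The function $P$ is convex in $s$ and tends to infinity with $s$. For $p(s)=P(s,1)$,
$$p'(s)=d+\kappa-\frac\kappa{s^2}-\sum_{l=2}^d\frac{(1-1/g_l)^2}{(s+1/g_l)^2}.$$
Thus $p'(0+)=-\infty$ if $\kappa>0$, and $p'(0+)=d(1-\nu)<0$ otherwise. In both cases $p''>0$, and $p$ has a unique minimizer $t_0>0$. Put
$$p_0=p(t_0),\qquad\alpha=p''(t_0)/2,\qquad\theta_0=1/(1+t_0).$$
Two zeros of $H_i$ merge near $t_0$ when $\mu_i^2$ is near $p_0$. We measure the distance from this event by
$$\Delta_i=\mu_i^2-P(t_0,\sigma_i)=-(t_0+\sigma_i)^2H_i(t_0).$$

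Each construction has a size parameter $B\ge2$ and a scale $\tau=B^{-C'}$. The integer $C'$ is sufficiently large in terms of $G$, $\kappa$ and $\varepsilon$. We write $O(\tau^a)$ for a quantity bounded in magnitude by $B^C\tau^a$. If $\|E\|_\infty=O(\tau)$, then $\Phi\in\mathcal D(G,\varepsilon)$.

**Lemma 2.** *Let $\|E\|_\infty=O(\tau)$ and $\zeta_i=\sqrt{p_0}+O(\tau)$ for all $i$. In every state,*
$$\sigma_i=1+O(\tau^2),\qquad\mu_i=\zeta_i-\sum_jE_{ij}\theta_j\zeta_j+O(\tau^2).\tag{7}$$
*For any two states,*
$$\Delta_i-\tilde\Delta_i=-2p_0\sum_jE_{ij}(\theta_j-\tilde\theta_j)+O(\tau^2)\|\theta-\tilde\theta\|_\infty .\tag{8}$$
*Furthermore, any block with $\sigma_i=1+O(\tau^2)$ and $\mu_i=\sqrt{p_0}+O(\tau)$ has the following properties.*

*(a) If $s>0$ and $|s-t_0|\ge\tau^{1/4}$, then $(s+\sigma_i)^2H_i(s)\ge\tau^{1/2}/C$. In particular, the regular rule leaves a pruned block pruned.*

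*(b) For all $s>0$, $(s+\sigma_i)^2H_i(s)\ge-\Delta_i-O(\tau^4)$.*

*(c) If $\Delta_i>0$, then $H_i$ has exactly one zero above $t_0$. The start-up rule returns it, and so does the regular rule if $t_i\ge t_0$. If $\Delta_i=\alpha\tau^2f+O(\tau^3)$ with $f\in[1/B,B]$, this zero is $t_0+\tau\sqrt{f+O(\tau)}$.*

*Proof:* See Appendix B.

### B. Can the Empty Model Be Escaped?

Satisfiability is NP-complete for formulas with three literals per clause and at most four occurrences of each variable [15].

**Theorem 2.** *Let $c>0$ or $\nu\ge1$, and let $\varepsilon>0$. There is a polynomial-time map from such formulas to rational instances $(\Phi,y)$, with square $\Phi\in\mathcal D(G,\varepsilon)$, for which the empty model is a fixed point and another fixed point exists if and only if the formula is satisfiable. Both properties persist under arbitrary changes of $S=S^H$ and $z$ of norm $\|\cdot\|_\infty$ at most $r$, where $r>0$ does not depend on the formula.*

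*Proof:* We may assume that there are at least three clauses. Use one block per clause and one per occurrence of a literal. Define a symmetric matrix $J$ whose nonzero entries are

- $3$ between cyclically consecutive clauses,
- $1$ between a clause and each of its three occurrences,
- $-1$ between occurrences of complementary literals.

Put $k_i=13/2$ for clauses and $k_i=1/2$ for occurrences. Call a set $\mathcal I$ of blocks *self-supporting* if $\sum_{j\in\mathcal I}J_{ij}>k_i$ for all $i\in\mathcal I$.

An occurrence meets this condition exactly when $\mathcal I$ contains its clause and no complementary occurrence. A clause meets it exactly when $\mathcal I$ contains both neighboring clauses and at least one of its occurrences. Hence a nonempty self-supporting set exists if and only if the formula is satisfiable.

Since $\|J\|_\infty\le9$, we take $B=9$, so $\tau$ is a constant. In (6), set
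$$E=\tau J,\qquad\zeta_i=\sqrt{p_0}\Big(1+\tau\sum_jJ_{ij}-\tau(1-\theta_0)k_i\Big).$$
Say that a state has *type* $\mathcal I$ if $|t_j-t_0|\le\tau^{1/4}$ for $j\in\mathcal I$ and $t_j=0$ otherwise. In such a state, (7) gives
$$\Delta_i=2p_0(1-\theta_0)\tau\Big(\sum_{j\in\mathcal I}J_{ij}-k_i\Big)+O(\tau^{5/4}).$$
The expression in large parentheses has magnitude at least $1/2$. By Lemma 2, the function $(1+s)^2H_i(s)$ is therefore

1. at least $\tau/C$ for $|s-t_0|\ge\tau^{1/4}$, in every state;
2. at least $\tau/C$ for all $s>0$, in a state of type $\mathcal I$ with $\sum_{j\in\mathcal I}J_{ij}<k_i$;
3. at most $-\tau/C$ at $s=t_0$, in a state of type $\mathcal I$ with $\sum_{j\in\mathcal I}J_{ij}>k_i$.

Now perturb $S$ and $z$ by at most $2\tau^2$. By (1), $\Sigma_i$ and $q_i$ change by $O(\tau^2)$, uniformly in the state. By (2), $(1+s)^2H_i(s)$ changes by $O(\tau^2)$, uniformly in $s$. All three signs persist. We use half of this tolerance to round $\Phi$ and $z$ to rational values, and we put $r=\tau^2$.

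By property 1, pruned blocks stay pruned, so the empty model is a fixed point. Every active block of a fixed point satisfies $H_i(t_i)=0$. By property 1 the fixed point has some type $\mathcal I$, and by property 2 the set $\mathcal I$ is self-supporting.

Conversely, let $\mathcal I$ be nonempty and self-supporting. Minimize $L(t)+\kappa\sum_{i\in\mathcal I}\ln t_i$ over $t_i\in[t_0,t_0+\tau^{1/4}]$ for $i\in\mathcal I$, with all other blocks pruned. The partial derivative $H_i(t_i)$ is negative at the lower endpoint by property 3 and positive at the upper endpoint by property 1. The minimizer is therefore interior, and it is a nonempty fixed point. ∎

### C. Can the Limit Be Predicted?

Lemma 2(c) shows that a block near $t_0$ computes a square root. This motivates the following definition.

A *root network* has $m$ nodes, a weight matrix $J$ with zero diagonal, biases $b_i$ and initial values $u_i^0>0$. The *field* of node $i$ is $f_i=b_i+\sum_jJ_{ij}u_j$. In an *$\eta$-run*, the nodes are swept in order and updated by
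$$u_i\leftarrow\sqrt{f_i+e},\qquad|e|\le\eta,$$
where $e$ is arbitrary at each update. The run ends if the radicand is negative.

A *NAND machine* is a list of NAND gates with given initial values. Each gate reads two gates other than itself, which may coincide, and the gates are swept in order. Two gates are the *flags* $+$ and $-$. We assume that, for some $n_0\ge4$, both flags are $0$ after sweeps $1,\dots,n_0-1$ and exactly one is $1$ after sweep $n_0$. The machine has *size* $k$ if it has at most $k$ gates and $n_0\le2^k$.

Lemma 3 simulates a machine by a symmetric root network, and Lemma 4 simulates that network by F-BSBL.

**Lemma 3.** *From a NAND machine of size $k$, one can compute in time polynomial in $k$ a rational root network with symmetric $J$ and $m=O(k)$, and an integer $B=2^{O(k^2)}$ bounding $m$, $\|J\|_\infty$, $|b_i|$ and $u_i^0$. Its last two nodes, called $+$ and $-$, have the following properties.*

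*(a) In every $(1/B)$-run, all fields at updates lie in $[1/B,B]$ until, in sweep $n_0$, the node whose flag equals $1$ meets a field of at most $-1/B$.*

*(b) $J_{+-}\le-1/B$, and for $i\in\{+,-\}$,*
$$\sum_{j\notin\{+,-\}}|J_{ij}|\le\tfrac12(1-\theta_0)|J_{+-}| .$$

*Proof:* See Appendix C.

**Lemma 4.** *From this network, one can compute in polynomial time a rational instance with square $\Phi\in\mathcal D(G,\varepsilon)$, $K=m+1$ blocks and entries of $O(\log B)$ bits, on which F-BSBL behaves as follows.*

*(a) Lemma 2(a)–(c) applies at every update of a block $i\le m$.*

*(b) From the second sweep on, for $i\le m$,*
$$\Delta_i=\alpha\tau^2b_i-\frac{\alpha\tau}{\theta_0^2}\sum_{j\le m}J_{ij}(\theta_j-\theta_0)+O(\tau^2)\max_{j\le m}|\theta_j-\theta_0|+O(\tau^3).\tag{9}$$

*(c) As long as the fields lie in $[1/B,B]$, the updated values $u_i=(t_i-t_0)/\tau$ form a $(1/B)$-run. Up to and including the first update with a field outside this interval, $\Delta_i=\alpha\tau^2f_i+O(\tau^3)$.*

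*Proof:* See Appendix D.

**Theorem 3.** *Let $c>0$ or $\nu\ge1$, and let $\varepsilon>0$. There is a constant $r'>0$ such that the following holds for rational instances with square $\Phi\in\mathcal D(G,\varepsilon)$.*

*(a) Given an instance and a block $i$, it is PSPACE-hard to distinguish the case that F-BSBL keeps block $i$ pruned from some sweep on from the case that $\|\hat x_i^{[n]}\|\ge r'$ for all $n\ge1$.*

*(b) For infinitely many $K$, there is an instance with entries of $O(K^2)$ bits in which a block satisfies $\|\hat x_i^{[n]}\|\ge r'$ for the first $2^{\Omega(K)}$ sweeps and is then pruned permanently.*

*Proof:* Apply Lemmas 3 and 4 to a NAND machine. Let $o\in\{+,-\}$ be the flag raised in sweep $n_0$, and let $\bar o$ be the other flag. By Lemmas 3(a) and 4(c), every update before that of block $o$ in sweep $n_0$ returns a value above $t_0$ for the blocks $i\le m$.

At that update, $\Delta_o\le-\alpha\tau^2/(2B)$. Lemma 2(b) gives $H_o>0$ everywhere, so block $o$ is pruned. Since $n_0\ge4$, the start-up phase is over, and the block stays pruned by Lemma 2(a).

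From then on $\theta_o=1$. Whatever the remaining blocks do, $|\theta_j-\theta_0|\le1$. Thus (9) and Lemma 3(b) give
$$\Delta_{\bar o}\ge\frac{\alpha\tau(1-\theta_0)}{2\theta_0^2}|J_{+-}|-O(\tau^2)>0 .$$
By Lemma 2(c), $t_{\bar o}>t_0$ forever. Finally, a block $i\le m$ with $t_i\ge t_0$ has
$$\|\hat x_i\|=\frac{t_i|\mu_i|}{t_i+\sigma_i}\ge r':=\frac{t_0\sqrt{p_0}}{2(1+t_0)} .$$

For (a), take any language in PSPACE and a deterministic polynomial-space decider for it that runs for at least four steps. Encode its configurations with an accept bit and a reject bit. The next configuration is computed by a NAND circuit of polynomial size. Append a double negation to every output, list the gates in topological order with the outputs last, and identify the inputs with the outputs. One sweep now performs one step of the decider. With the accept and reject bits as flags $+$ and $-$, this is a NAND machine of polynomial size. Block $+$ is pruned exactly when the input is accepted.

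For (b), use the circuit that increments a $k$-bit counter, which has $O(k)$ gates. Let flag $+$ be the leading bit and let flag $-$ be constantly $0$. Then $n_0=2^{k-1}$ and $K=\Theta(k)$. ∎

*Discussion of Theorems 2 and 3:* In Theorem 2, the support of any nonempty fixed point yields a satisfying assignment. Unless P = NP, no polynomial-time replacement for the start-up phase finds such a support whenever one exists, whatever update order it uses.

Unless P = PSPACE, Theorem 3 excludes a polynomial-time extension of [7, Theorem 1] to the outer loop. It also excludes approximating the limiting weights within $r'/3$ per block in polynomial time.

These are worst-case statements, and the instances of Theorem 3 are finely tuned. Their iterates move very little before sweep $n_0$, which is consistent with fast rates for approximate stationarity such as those in [10]. However, a run stopped on this plateau returns an estimate at distance at least $r'$ from every limit point. We make no claim about versions that estimate $\lambda$, use the additional threshold $\chi<1$ of [7], or jump to the global maximum of each one-block section.

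## V. Application Example: Correlated Sources

In the multiple measurement model of [7, Sec. VIII], $\Phi=\Psi\otimes I_d$, the columns of $\Psi$ have unit norm, and $D^{-1}$ is proportional to the source covariance $\Sigma_{\rm s}$. The eigenvalues of $G$ are then proportional to those of $\Sigma_{\rm s}$. Expanding (3) shows that
$$\nu<1\iff\operatorname{tr}\Sigma_{\rm s}^2<2\lambda_{\min}(\Sigma_{\rm s})\operatorname{tr}\Sigma_{\rm s}.$$

Consider autoregressive sources, $[\Sigma_{\rm s}]_{jl}=\beta^{|j-l|}$ with $0\le\beta<1$. For $d=2$, the eigenvalues are $1\pm\beta$, and the condition is $\beta<\sqrt2-1$. As $d\to\infty$,
$$\frac1d\operatorname{tr}\Sigma_{\rm s}^2\to\frac{1+\beta^2}{1-\beta^2},\qquad\lambda_{\min}(\Sigma_{\rm s})\to\frac{1-\beta}{1+\beta},$$
so the limiting threshold is $\beta=2-\sqrt3$.

For $c=0$ and correlation below the threshold, Theorem 1 covers every $\Psi$ whose Gram matrix is sufficiently close to the identity in $\|\cdot\|_\infty$. Above it, hard dictionaries exist arbitrarily close to the orthogonal model. Those dictionaries are not themselves of Kronecker form.

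## VI. Conclusion

For known noise precision and nearly orthogonal blocks with a nearly common Gram matrix, the condition "$c=0$ and $\nu<1$" separates two regimes of F-BSBL. When it holds, weak coupling gives a unique fixed point, and logarithmically many sweeps reach any prescribed accuracy. When it fails, arbitrarily weak coupling makes the existence of a nonempty fixed point NP-hard and the eventual pruning decision PSPACE-hard. Both lower bounds come from the merging of two zeros of the one-block update, which any $c>0$ makes possible.

## Appendix

### A. Proof of Lemma 1

For a positive definite matrix $U$ with eigenvalues $u_1\le\dots\le u_d$, let $\nu(U)=\frac1d\sum_l(u_l/u_1-1)^2$. Choose $\mathcal B$ so that $\nu(\Sigma^{-1})\le(1+\nu)/2$ on $\mathcal B$.

Put $U=(\Sigma+tI)^{-1}$ and $w=Uq$. The eigenvalues of $U$ lie in $[\theta/C,C\theta]$. The ratios $u_l/u_1$ do not increase with $t$, so $\nu(U)\le(1+\nu)/2$. At any zero $t\ge0$ of $H$ we have $\|w\|^2=\operatorname{tr}U$, and hence
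$$H'(t)=2w^HUw-\operatorname{tr}U^2\ge2u_1\operatorname{tr}U-\operatorname{tr}U^2=d\,u_1^2\,(1-\nu(U))\ge\theta^2/C .\tag{10}$$
Also, $H(t)\ge d/(t+C)-\|q\|^2/t^2$, which is positive for large $t$.

It follows that $H$ has exactly one positive zero if $H(0)<0$, and that $H>0$ on $(0,\infty)$ otherwise. This proves uniqueness and the claim about the two rules. The solution is locally bounded in $(q,\Sigma)$ and is characterized by closed conditions, so it is continuous. At the solution, $\|w\|^2\le\operatorname{tr}U\le C\theta$.

Along a line segment in $(q,\Sigma)$, the value $H(0)$ is a rational function of the parameter. The segment thus splits into finitely many pieces, in the interior of which either $t=0$ or $t>0$. In the first case $\mathrm dt=0$. In the second,
$$H'(t)\,\mathrm dt=\operatorname{tr}(U\,\mathrm d\Sigma\,U)+2\operatorname{Re}\,w^HU(\mathrm dq-\mathrm d\Sigma\,w),$$
and (10) gives $|\mathrm dt|\le C\theta^{-1/2}(\|\mathrm dq\|+\|\mathrm d\Sigma\|)$. In both cases,
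$$\mathrm d\theta=-\theta^2\,\mathrm dt\quad\text{and}\quad\mathrm dw=U(\mathrm dq-\mathrm d\Sigma\,w-w\,\mathrm dt)$$
are bounded by $C(\|\mathrm dq\|+\|\mathrm d\Sigma\|)$. Integrating along the segment completes the proof. ∎

### B. Proof of Lemma 2

Let $\Theta=\operatorname{diag}(\theta)$. On the first coordinates, the inverse in (1) is
$$(\Theta^{-1}+E)^{-1}=\Theta-\Theta E(I+\Theta E)^{-1}\Theta,$$
with row and column $i$ deleted from $\Theta$ and $E$. The last term has norm $O(\tau)$ and Lipschitz constant $O(\tau)$ in $\theta$. Substitution into (1) proves (7) and shows that both remainders in (7) have Lipschitz constant $O(\tau^2)$. Equation (8) follows from $\mu_i^2-\tilde\mu_i^2=(2\sqrt{p_0}+O(\tau))(\mu_i-\tilde\mu_i)$.

For the remaining claims, note that $\Delta_i=O(\tau)$. Put $Q(h)=P(t_0+h,\sigma_i)-P(t_0,\sigma_i)$, so that
$$(s+\sigma_i)^2H_i(s)=Q(s-t_0)-\Delta_i .$$
The function $Q$ is convex, and $Q(0)=0$. Since $p'(t_0)=0$, Taylor's theorem gives
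$$|Q(h)-\alpha h^2|\le C|h|^3+O(\tau^2)|h|\qquad(|h|\le t_0/2).\tag{11}$$
For $|h|\le\tau^{1/4}$, this implies $Q(h)\ge\alpha h^2/2-O(\tau^2)|h|\ge-O(\tau^4)$. At $h=\pm\tau^{1/4}$ it implies $Q(h)\ge\alpha\tau^{1/2}/3$, and convexity extends this bound to larger $|h|$. This proves (a) and (b).

If $\Delta_i>0$, convexity and $Q(h)\to\infty$ give a unique $h'>0$ with $Q(h')=\Delta_i$. The function $H_i$ is negative on $[t_0,t_0+h')$ and positive beyond $t_0+h'$. This proves the claim about the rules, without using any bound on $\mu_i$.

Under the last hypothesis of (c), (11) gives $Q(2\tau\sqrt f)>\Delta_i$. Hence $h'=O(\tau)$, and (11) yields $h'^2=\tau^2(f+O(\tau))$. ∎

### C. Proof of Lemma 3

We first build a network that is not symmetric and symmetrize it in the last step.

*Step 1: Squaring.* Let $a$ be an affine function of other nodes, with $|a|\le3$, and let $0<\delta\le1/6$. Give two consecutive nodes $u,u'$ the fields $1+\delta a$ and $1-\delta a$. Call the affine function $Y=4(2-u-u')/\delta^2$ a *register*. For $|x|\le1/2$, the binomial series gives
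$$\big|2-\sqrt{1+x}-\sqrt{1-x}-x^2/4\big|\le x^4/4 .$$
In an $\eta$-run with $\eta\le1/4$, it follows that after both updates
$$|Y-a^2|\le81\delta^2+8\eta/\delta^2 .\tag{12}$$
We denote this operation by $Y\leftarrow a^2$. Registers may appear in other fields, since they are affine in the node values.

*Step 2: Logic.* Take $\delta=10^{-3}$ and $\eta_0=10^{-10}$. In an $\eta_0$-run, the error in (12) is below $10^{-3}$. Replace a gate with inputs $X,X'$ by the three registers
$$Y_1\leftarrow(X+X')^2,\qquad Y_2\leftarrow\Big(\frac{Y_1-X-X'}2\Big)^2,\qquad Y_3\leftarrow(1-Y_2)^2 .$$
Here $X$ and $X'$ stand for the third registers of the input gates. Initialize all nodes to $1$, except that both nodes of $Y_3$ start at $1-\delta^2/8$ if the gate starts at $1$.

Suppose that $X$ and $X'$ are within $0.01$ of bits. Then $(Y_1-X-X')/2$ is within $0.031$ of their AND. If the AND is $0$, then $|Y_2|\le0.002$. If it is $1$, then $|Y_2-1|\le0.064$. In both cases, $Y_3$ is within $0.006$ of the NAND.

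By induction, every $\eta_0$-run tracks the machine within $0.01$, with all fields in $[1/2,3/2]$ and all values at most $2$. Denote the weights and biases of this *logic network* by $W_{ij}$ and $\bar b_i$. Let the integer $\Lambda=O(k)$, $\Lambda\ge1$, bound the absolute row and column sums of $W$.

*Step 3: Symmetric logic with alternating biases.* Replace each logic node $i$ by consecutive nodes $(i,0)$ and $(i,1)$. For $j<i$ and $a\in\{0,1\}$, join $(i,a)$ symmetrically to $(j,a)$ with weight $W_{ij}$ and to $(j,1-a)$ with weight $W_{ji}$.

In sweep $n$, node $(i,a)$ *works* if $a\equiv n\pmod2$ and *rests* otherwise. With $R=8\Lambda^2/\eta_0$, give it the bias
$$\bar b_i-R\sum_jW_{ji}\ \ \text{when working},\qquad R^2-R\sum_jW_{ij}\ \ \text{when resting}.$$
Initially, $(i,0)$ holds the initial value of logic node $i$ and counts as having worked last, while $(i,1)$ holds $R$.

We claim that in every $(\eta_0/2)$-run, the values $u_i$ produced by working nodes form an $\eta_0$-run of the logic network, and the values produced by resting nodes are within $4\Lambda/R$ of $R$.

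Assume this up to the updates of pair $i$, and let $(i,a)$ be the working node. For $j<i$, the current value $u_j$ is held by $(j,a)$. For $j>i$, it is held by $(j,1-a)$. In both cases, that copy is joined to $(i,a)$ with weight $W_{ij}$, and the other copy is joined to it with weight $W_{ji}$. The working field therefore equals $\bar b_i+\sum_jW_{ij}u_j$ up to an error of $4\Lambda^2/R=\eta_0/2$.

For the resting node, the two weights are interchanged. Its radicand differs from $R^2$ by at most $2\Lambda+\Lambda+1\le4\Lambda$, so its value is within $4\Lambda/R$ of $R$. This proves the claim.

After each sweep, $u_{(j,0)}+u_{(j,1)}-R$ equals $u_j$ up to $\eta_0/2$. Substituting it into the flag registers gives fixed affine functions $\xi_+$ and $\xi_-$ that are within $1/50$ of the flags.

Each bias has the form $b'+b''(-1)^n$, with $|b''|$ polynomial in $k$. We may therefore replace $(-1)^n$ by any quantity within
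$$\eta_1=\frac{\eta_0}{4(1+\max|b''|)}$$
of it, provided the run has errors at most $\eta_0/4$.

*Step 4: The clock.* Put $\bar n=2^k$. Choose $\ell=O(k)$ with $2^\ell\ge4\bar n$ and $8\bar n^4(5/16)^\ell\le\eta_1$, and put $\omega=16^{-\ell}$.

Place two nodes $v_1,v_2$ at the front of the network, with initial value $V$ and fields
$$V^2+2V(v_2-V+1)\qquad\text{and}\qquad V^2+2V(v_1-V).$$
Their mutual weights are equal. For $|a|\le V/4$, $|e|\le1$ and $V\ge2$,
$$\big|\sqrt{V^2+2Va+e}-V-a\big|\le2(a^2+1)/V .$$
Take $V=8\bar n((\bar n+1)^2+1)/\omega$. Adding the errors of $2n$ updates shows by induction that $|v_2-V-n|\le\omega/2$ after sweep $n\le\bar n$. A suitable fixed rational multiple $\hat\varphi$ of $v_2-V$ is then within $\omega$ of $\varphi=\pi n2^{-\ell}\le1$.

After these two nodes, place the registers
$$Y_0\leftarrow\hat\varphi^2,\qquad Y_j\leftarrow a_{j-1}^2\quad(j=1,\dots,\ell),$$
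where $a_0=1-Y_0/2$ and $a_j=2Y_j-1$ for $j\ge1$. Choose their parameter $\delta$ and the run tolerance $\eta\le\eta_0/4$, both of size $2^{-O(k)}$, so that (12) is at most $\omega$.

The errors $e_j=|a_j-\cos(2^j\varphi)|$ satisfy $e_0\le\varphi^4/24+2\omega$. By the double-angle formula, $e_j\le5e_{j-1}+2\omega$ whenever $e_{j-1}\le1/2$. By induction,
$$e_j\le5^j(\varphi^4/24+3\omega)\le8\bar n^4(5/16)^\ell\le\eta_1 .$$
Since $\cos(2^\ell\varphi)=(-1)^n$, we use $a_\ell$ in the biases of Step 3. No parameter now depends on $n$.

*Step 5: Output.* Append nodes $+$ and $-$ with initial value $1$ and fields
$$1-2\xi_\pm-(u_\mp-1)/4 .$$
By induction, these fields lie in $[0.8,1.2]$ and the values lie in $[1/2,3/2]$, until the node whose flag is raised meets a field of at most $-0.8$.

Before that event, in every $\eta$-run, all fields of the network lie in $[1/4,B_0]$, and all values, weights and biases are bounded by $B_0$, for some $B_0=2^{O(k)}$.

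*Step 6: Symmetrization.* The network has $O(k)$ consecutive stages: the pair $v_1,v_2$, each clock register, the network of Step 3, and the output pair. Weights are symmetric within stages, and otherwise a node reads only earlier stages. Let $s(i)$ be the stage of node $i$, and let $A_{ij}$ be the weight of $j$ in the field of $i$.

For $s(j)<s(i)$, add the reverse weight
$$A_{ji}=\psi^{3(s(i)-s(j))}A_{ij},$$
where $\psi=2^{-O(k)}$ satisfies $m\psi^3B_0^2\le\eta/2$. The added terms change each field by at most $\eta/2$. By induction over the updates, every $(\eta/2)$-run of the new network is an $\eta$-run of the old one, up to the event in Step 5.

Now multiply the value of node $i$ by $\psi^{s(i)}$, and its field by $\psi^{2s(i)}$. The weights become
$$J_{ij}=\psi^{2s(i)-s(j)}A_{ij}=J_{ji}.$$
All scale factors are at least $2^{-O(k^2)}$, so (a) holds with $B=2^{O(k^2)}$.

If $s$ is the last stage, then $J_{+-}=-\psi^s/4$. Every other weight of an output node has magnitude at most $\psi^{s+1}B_0$. Requiring also $m\psi B_0\le(1-\theta_0)/8$ gives (b). ∎

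### D. Proof of Lemma 4

F-BSBL starts from $t=0$, which is far from $t_0$. We first design separate data for the first sweep and for the later sweeps. We then add one block that switches between them.

*Two data vectors.* Consider (6) with $m$ blocks and
$$E=\frac{\alpha\tau}{2p_0\theta_0^2}J .$$
Choose $\zeta$ so that $\Delta_i=\alpha\tau^2b_i$ for all $i$ in the state $(t_0,\dots,t_0)$. Choose $\zeta'$ so that, for each $i$,
$$\Delta_i=\alpha\tau^2\Big(b_i+\sum_{j>i}J_{ij}u_j^0\Big)$$
in the state with $t_j=t_0$ for $j<i$ and $t_j=0$ for $j\ge i$.

Each requirement is met by prescribing $\mu_i=(P(t_0,\sigma_i)+\Delta_i)^{1/2}=\sqrt{p_0}+O(\tau^2)$. By (1), this is a linear system for the data with matrix $I+O(\tau)$. Hence $\zeta$ and $\zeta'$ exist, and their entries are $\sqrt{p_0}+O(\tau)$.

With data $\zeta$, (8) gives (9). If $t_j=t_0+\tau u_j$ with $|u_j|\le B$, then $\theta_j-\theta_0=-\theta_0^2\tau u_j+O(\tau^2)$. Thus
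$$\Delta_i=\alpha\tau^2f_i+O(\tau^3).\tag{13}$$
With data $\zeta'$, (8) gives (13) during the first sweep, with $u_j=u_j^0$ for $j>i$.

*The switching block.* Put $h=\zeta-\zeta'=O(\tau)$ and add block $K=m+1$. On the first coordinates, let $S$ and $z$ be
$$\begin{bmatrix}I+E&\tau^2h\\ \tau^2h^T&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}\zeta\\ \tau^{-2}\end{bmatrix}.\tag{14}$$
The Schur complements in (1) may be computed by eliminating block $K$ first. For $i\le m$, they are therefore those of the $m$-block system with matrix and data
$$I+E-\theta_K\tau^4hh^T\qquad\text{and}\qquad\zeta-\theta_Kh .$$

Until the last update of the first sweep, $\theta_K=1$, so the effective data are $\zeta'$. In every state, $\sigma_K=1+O(\tau^3)$ and $\mu_K=\tau^{-2}+O(\tau^3)$, so $\Delta_K>0$. By the convexity argument in Appendix B, every update of block $K$ returns the zero above $t_0$. There $\mu_K^2=P(t_K,\sigma_K)\le Ct_K$, which gives $\theta_K=O(\tau^4)$ from the end of the first sweep on.

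Consequently, for $i\le m$, the values $\sigma_i$ and $\mu_i$ agree up to $O(\tau^3)$ with those of the $m$-block system with matrix $I+E$, using data $\zeta'$ in the first sweep and $\zeta$ afterwards. This proves (a) and (b), and it preserves (13). Part (c) follows by induction over the updates from (13) and Lemma 2(c), since the error $O(\tau)$ under the root is at most $1/B$.

*Rounding.* On the first coordinates, let $\Phi$ be a dyadic approximation, within $\tau^6$ per entry, of the inverse square root of the matrix in (14). On the other coordinates, let it be diagonal with the rational entries $\sqrt{g_l}$. Round the nonzero entries of $z$ to the same accuracy and put $y=\Phi z$.

The other coordinates remain decoupled. All $\sigma_i$ and $\mu_i$ change by $O(\tau^4)$ in every state, which the preceding estimates allow. The constants $t_0$, $p_0$ and $\alpha$ are algebraic, and the matrices to be inverted or square-rooted are well conditioned. Hence the instance is computable in polynomial time, and its entries have $O(\log B)$ bits. ∎
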